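\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\T}{{\mathrm T}}
\newcommand{\F}{{\mathrm F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\prox}{prox}
\newenvironment{algo}[1]
{\begin{center}\begin{tabular*}{140mm}{l}\toprule #1\\ \midrule}
{\bottomrule\end{tabular*}\end{center}}

\title{Iterative algorithms for weighted least squares\\ governed by the norm of the weighted pseudoinverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

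\begin{document}
\maketitle

\begin{abstract}
Iterative methods for weighted least squares slow down when the weights vary widely, even if the solution remains insensitive to the right-hand side. We show that this loss can be reduced to logarithmic factors. Let $G$ be the weighted Moore-Penrose inverse of a matrix $A$ of any shape and rank. Assume exact arithmetic, diagonal weight matrices of condition number at most $\kappa$, and known upper bounds for $\|A\|$ and $\|G\|$ with product $\chi$. For every $b$, we compute $Gb$ with error $\eps\|G\|\|b\|$ using $O(\chi\log(2\kappa)\log(2/\eps))$ products with $A$ and $A^\T$ and a constant number of vectors. For fixed $\eps\le1/6$ and large dimension, this is optimal up to a constant among all randomized matrix-vector algorithms. We also give a weighted randomized extended Gauss-Seidel algorithm with the corresponding Frobenius norm bound, up to logarithms. The method extends to sums of noncommuting positive definite matrices under a regularity condition, and to strongly convex objectives whose minimizer is Lipschitz in the right-hand side.
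\end{abstract}

\noindent{\bf Key words.} weighted least squares, weighted Moore-Penrose inverse, randomized extended Gauss-Seidel algorithm, acceleration, matrix-vector complexity

\smallskip
\noindent{\bf AMS subject classifications.} 65F10, 65F20, 68Q17

\section{Introduction}
Consider a linear system
\begin{equation}\label{lin}
Ax=b,\qquad 0\ne A\in\RR^{m\times n},\quad b\in\RR^m.
\end{equation}
The randomized extended Kaczmarz (REK) algorithm \cite{ZF} and the randomized extended Gauss-Seidel (REGS) algorithm \cite{MNR} converge to $A^\dag b$ whether or not (\ref{lin}) is consistent and whatever the rank of $A$. Du \cite{Du} explained this by splitting each of them into two runs of randomized Kaczmarz (RK) \cite{SV} or randomized Gauss-Seidel (RGS) \cite{LL}, and proposed acceleration as the next step. His analysis\footnote{The one-step recurrence in \cite{Du} sums to a bound of order $k\rho^k$, where $\rho=1-(\|A\|_\F\|A^\dag\|)^{-2}$. The closed form printed in the January 2018 preprint loses the factor $k$. We do not use it.} shows that $\|A\|_\F^2\|A^\dag\|^2$ steps suffice, up to logarithms. Krylov methods such as LSQR \cite{PS} need about $\|A\|\|A^\dag\|\log(1/\eps)$ matrix-vector products, which is optimal \cite{DEM}. In both cases the cost is set by the size of $A$ and the size of the solution operator.

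We ask whether this remains true in the presence of weights. Let $W\in\RR^{m\times m}$ and $V\in\RR^{n\times n}$ be symmetric positive definite. Among the minimizers of $(Ax-b)^\T W(Ax-b)$, the one that minimizes $x^\T V^{-1}x$ is $Gb$, where
\[
G=V^{1/2}\widehat A^\dag W^{1/2},\qquad \widehat A=W^{1/2}AV^{1/2},
\]
is the weighted Moore-Penrose inverse \cite{BG}. Weights that span many orders of magnitude arise in interior point methods, electrical networks and high-contrast diffusion. We normalize them so that
\begin{equation}\label{kap}
\kappa^{-1}I\preceq W\preceq I,\qquad \kappa^{-1}I\preceq V\preceq I .
\end{equation}

The usual approach applies an unweighted method to $\widehat A$. If the heavily weighted rows are nonzero and do not span the row space of $A$, the condition number of $\widehat A$ grows like $\sqrt\kappa$, already for $V=I$. The solution operator behaves quite differently. For diagonal weights, $\|G\|$ is bounded by a constant that depends only on $A$ \cite{Stewart,Todd}. Indeed, with $r$ the rank of $A$, the matrix $G$ is a convex combination of the zero-padded inverses of the nonsingular $r\times r$ submatrices of $A$; see \cite{BG}.

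This boundedness has been used to obtain \emph{accuracy} independent of the weights, by the direct methods of Vavasis \cite{Vav} and Hough and Vavasis \cite{HV} and by the iterative method MINRES-L of Bobrovnikova and Vavasis \cite{BV}. The last of these groups the weights into layers and solves a system whose size is quadratic in the number of layers. We know of no earlier method whose \emph{iteration count} is linear in $\|A\|\|G\|$ and logarithmic in $\kappa$ for arbitrary weights. Optimal reweighting of the rows \cite{JLM} does not give one, since it changes the solution of an inconsistent system.

Throughout, the algorithms receive $\kappa$ and numbers $\alpha\ge\|A\|$ and $\beta\ge\|G\|$, and we write
\[
\chi=\alpha\beta,\qquad \chi_\F=\|A\|_\F\,\beta .
\]
Here $\beta$ has to bound $\|G\|$ only for the given weights. Table \ref{t1} compares the resulting costs. Neither $\chi$ nor the condition number of $\widehat A$ dominates the other. The new bounds are meant for problems in which $\widehat A$ is ill conditioned and $G$ is of moderate size.

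\begin{table}[htp]
\caption{Cost of computing $Gb$ to a fixed accuracy, for all types of linear systems. Logarithmic factors are omitted in the first two lines.}\label{t1}
\begin{center}
\begin{tabular}{l|l|l}\toprule
algorithm & unit of work & cost\\ \hline
REK or REGS on $\widehat A$ & row or column & $\|\widehat A\|_\F^2\|\widehat A^\dag\|^2$\\
LSQR on $\widehat A$ & product with $A$ or $A^\T$ & $\|\widehat A\|\|\widehat A^\dag\|$\\
Algorithm 2 & row or column & $O(\chi_\F^2\log^2(2\kappa\chi_\F))$\\
Algorithm 4 & product with $A$ or $A^\T$ & $O(\chi\log(2\kappa))$\\
any algorithm, worst case & product with $A$ or $A^\T$ & $\Omega(\chi\log(2\kappa))$\\ \bottomrule
\end{tabular}
\end{center}
\end{table}

{\it Main contributions}. All results are for exact arithmetic. Our main result is that the worst-case number of matrix-vector products needed to compute $Gb$ with error $\frac16\|G\|\|b\|$ is $\Theta(\chi\log\kappa)$, for $\chi,\kappa\ge4$ and unrestricted dimension (Theorems \ref{main} and \ref{lower}). The optimal algorithm is deterministic, converges linearly, and stores a constant number of vectors. Theorem \ref{ext} gives a counterpart that uses one row or column per step. Both algorithms are built from two one-sided solvers, as in \cite{Du}. They access the weights only through products and shifted solves, which are trivial for diagonal weights. Nondiagonal weights lead to a splitting method for noncommuting matrices under a regularity condition (Corollary \ref{adi}). The same argument applies to strongly convex objectives whose minimizer is Lipschitz in the right-hand side (Theorem \ref{convex}).

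The algorithms pass between the given weights and nearly uniform ones along the path $(W^{-1}+tI)^{-1}$. Continuation is an old device, and spending a few polynomial smoothing steps on each level is the idea of cascadic multigrid \cite{BD}. Our main observation is that a change of level and the smoothing together form a descent step for a single \emph{indefinite} function, $\gamma\|c-Ax\|^2-\|x\|^2$, which does not involve the weights. For this reason errors do not accumulate from level to level.

{\it Organization of the paper}. Section 2 treats the row and column algorithm and section 3 the accelerated algorithm. Section 4 proves the lower bound. Section 5 covers matrix splittings and convex objectives, and section 6 lists what remains open.

{\it Notation and preliminaries}. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_Q^2=x^\T Qx$. The $j$th column of $A$ is $a_j$, the $j$th unit vector is $e_j$, and $\EE_{k-1}$ is the expectation given the first $k-1$ steps. We take $0<\eps<1$. Define
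\[
C=(A^\T WA)^\dag A^\T W,\qquad R=VA^\T(AVA^\T)^\dag .
\]
Note that $C^\T$ is the matrix $R$ of the pair $(A^\T,W)$, and $R^\T$ is the matrix $C$ of the pair $(A^\T,V)$.

\begin{lemma}\label{fact}
We have $G=RAC$, and $x=RAx$ for all $x\in\ran(VA^\T)$. The norms of $A^\dag$, $C$ and $R$ are at most $\|G\|$, and $\|Cb\|\le\|Gb\|$ for all $b$. In particular $\chi,\chi_\F\ge1$.
\end{lemma}
\begin{proof}
The weighted least squares solutions are the solutions of $Ax=ACb$. For $c\in\ran(A)$, the vector $Rc$ minimizes $x^\T V^{-1}x$ subject to $Ax=c$. Hence $G=RAC$. The definitions give $RAVA^\T=VA^\T$, $CA=A^\dag A$ and $AR=AA^\dag$. Therefore $C=A^\dag AG$, $R=GAA^\dag$ and $A^\dag=CAA^\dag$. The bounds follow because $A^\dag A$ and $AA^\dag$ are orthogonal projectors.
\end{proof}

\begin{lemma}\label{conc}
Let $B(s)=(A^\T(W^{-1}+sI)^{-1}A)^\dag$ and $0=s_0<s_1<\cdots$. The difference quotients $D_k=(B(s_k)-B(s_{k-1}))/(s_k-s_{k-1})$ satisfy $CC^\T\succeq D_1\succeq D_2\succeq\cdots\succeq0$.
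\end{lemma}
\begin{proof}
All these symmetric matrices vanish on $\nul(A)$. For $v\in\ran(A^\T)$,
\[
v^\T B(s)v=\min\{z^\T W^{-1}z+s\|z\|^2:\ A^\T z=v\}.
\]
A minimum of nondecreasing affine functions of $s$ is nondecreasing and concave. The minimizer for $s=0$ is $z=C^\T v$, so $v^\T B(s)v\le v^\T B(0)v+s\|C^\T v\|^2$.
\end{proof}

\section{Weighted randomized Gauss-Seidel and its extension}
Algorithm 1 approximates a solution of $A^\T WAu=d$ with $d\in\ran(A^\T)$. Its step length grows geometrically, and the weights are capped so that the step stays stable. Set
\[
\delta=\frac1{16\chi_\F^2},\qquad K=\Big\lceil\frac{3+\ln(\kappa/\delta)}{\delta}\Big\rceil,\qquad
t_k=\frac{\delta}{(1-\delta)^{k}},\qquad W_k=\big(W^{-1}+(t_k-\delta)I\big)^{-1}.
\]
Then $W_0=W$ and $t_k-t_{k-1}=\delta t_k$. By (\ref{kap}), $t_kW_k\preceq I$ for all $k$, and $t_kW_k\succeq\frac12I$ once $t_k\ge\kappa$.

\begin{algo}{{\bf Algorithm 1}. One sweep of weighted RGS, written ${\rm WRGS}(A,W,d)$}
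\quad Initialize $u^0=0\in\RR^n$ and $y^0=0\in\RR^m$\\
\quad {\bf for} $k=1,\ldots,K$ {\bf do}\\
\quad\qquad Draw a column index $j$ with probability $\|a_j\|^2/\|A\|_\F^2$\\
\quad\qquad Set $\omega=t_k(d_j-a_j^\T y^{k-1})/\|a_j\|^2$\\
\quad\qquad Set $u^k=u^{k-1}+\omega e_j$ and $y^k=y^{k-1}+\omega W_ka_j$\\
\quad Output $u^K$\\
\end{algo}

With $t_k=1$ and $W_k=I$ this would be ordinary RGS. As with RGS, only the component of the output in $\ran(A^\T)$ is controlled.

\begin{theorem}\label{rgs}
Let $d\in\ran(A^\T)$, $u_\star=(A^\T WA)^\dag d$ and $\beta\ge\|C\|$. The output of Algorithm {\rm1} satisfies
\[
\EE\|A^\dag Au^K-u_\star\|^2\le\tfrac14\|u_\star\|^2 .
\]
\end{theorem}
\begin{proof}
Write $F=\|A\|_\F^2$, so that $\delta F\beta^2=1/16$, and note that $\|A^\dag\|\le\|C\|\le\beta$. Let $B_k=(A^\T W_kA)^\dag$. By Lemma \ref{conc}, $B_k-B_{k-1}=\delta t_kD_k$ with $\beta^2I\succeq D_1\succeq D_2\succeq\cdots\succeq0$. The deterministic matrices $Q_k=(I-\delta FD_k)^{-1}$ and $Q_0=Q_1$ therefore satisfy
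\[
\tfrac{16}{15}I\succeq Q_0\succeq Q_1\succeq Q_2\succeq\cdots\succeq I .
\]
Define
\[
r^k=d-A^\T y^k,\qquad h^k=B_kr^k,\qquad g^k=t_kr^{k-1},\qquad
\mathcal E_k=t_k(r^k)^\T B_kr^k=t_k\|Ah^k\|_{W_k}^2 .
\]
The three vectors lie in $\ran(A^\T)$. Also $h^0=u_\star$, and $\omega=g^k_j/\|a_j\|^2$ in step $k$.

We first analyze one step. Write $\omega A^\dag a_j=g^k/F+\xi^k$. Then $\EE_{k-1}\xi^k=0$ and
\begin{equation}\label{var}
\|g^k\|^2/F^2+\EE_{k-1}\|\xi^k\|^2=\EE_{k-1}\|\omega A^\dag a_j\|^2\le\eta_k:=\beta^2\|g^k\|^2/F .
\end{equation}
Since $r^k=r^{k-1}-\omega A^\T W_ka_j$ and $B_kA^\T W_ka_j=A^\dag a_j$,
\begin{equation}\label{hrec}
h^k=h^{k-1}+\delta D_kg^k-\omega A^\dag a_j=h^{k-1}-Q_k^{-1}g^k/F-\xi^k .
\end{equation}
Using $(g^k)^\T h^{k-1}=\mathcal E_{k-1}/(1-\delta)$ and (\ref{var}), we obtain
\begin{equation}\label{one}
\EE_{k-1}\|h^k\|_{Q_k}^2\le\|h^{k-1}\|_{Q_k}^2-\frac{2\mathcal E_{k-1}}{(1-\delta)F}+\frac{16}{15}\eta_k .
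\end{equation}
Expanding the definition of $\mathcal E_k$ gives
\[
\mathcal E_k=\frac{\mathcal E_{k-1}}{1-\delta}+\delta\|g^k\|_{D_k}^2-2\omega g_j^k+\omega^2t_k\|a_j\|_{W_k}^2 .
\]
Since $t_kW_k\preceq I$, the last two terms sum to at most $-(g^k_j)^2/\|a_j\|^2$, whose conditional mean is $-\|g^k\|^2/F$. Hence
\begin{equation}\label{two}
\beta^2\,\EE_{k-1}\mathcal E_k\le\beta^2\mathcal E_{k-1}+\frac{\mathcal E_{k-1}}{16(1-\delta)F}-\frac{15}{16}\eta_k .
\end{equation}
Let $\Lambda_k=\|h^k\|_{Q_k}^2+3\beta^2\mathcal E_k$. Adding three times (\ref{two}) to (\ref{one}) yields
\begin{equation}\label{lyap}
\EE_{k-1}\Lambda_k\le\Lambda_{k-1}-\|h^{k-1}\|^2_{Q_{k-1}-Q_k}-\mathcal E_{k-1}/F-\eta_k .
\end{equation}

By linearity we may assume $\|u_\star\|=1$. Then $\mathcal E_0\le\delta F$, so $\Lambda_0\le\frac{16}{15}+\frac3{16}<1.26$. Summing (\ref{lyap}) shows that $\EE\Lambda_k\le1.26$ and
\begin{equation}\label{sums}
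\sum_{k=1}^K\EE\|h^{k-1}\|^2_{Q_{k-1}-Q_k}\le1.26,\qquad \sum_{k=1}^K\EE\|\xi^k\|^2\le1.26 .
\end{equation}
For $k\ge k_0=\lceil\delta^{-1}\ln(\kappa/\delta)\rceil$ we have $t_k\ge\kappa$. Then $\mathcal E_k\ge\|h^k\|^2/(2\beta^2)$, so $\Lambda_k\le\frac{16}3\beta^2\mathcal E_k$, that is, $\mathcal E_k/F\ge3\delta\Lambda_k$. As $K-k_0\ge2/\delta$, (\ref{lyap}) gives $\EE\Lambda_K\le1.26\,e^{-6}$.

Finally, $A^\dag Au^K=\sum_k(g^k/F+\xi^k)$, and $g^k/F=Q_k(h^{k-1}-h^k-\xi^k)$ by (\ref{hrec}). Summation by parts gives
\[
A^\dag Au^K-u_\star=(Q_1-I)u_\star-Q_Kh^K-\sum_{k=1}^K(Q_{k-1}-Q_k)h^{k-1}-\sum_{k=1}^K(Q_k-I)\xi^k .
\]
We bound the root mean square norm of each term. The first is at most $1/15<0.067$. The second is at most $(\frac{16}{15}\EE\Lambda_K)^{1/2}<0.058$. The matrices $Q_{k-1}-Q_k$ are positive semidefinite with sum at most $I/15$, so the Cauchy-Schwarz inequality and (\ref{sums}) bound the third by $(1.26/15)^{1/2}<0.290$. The fourth is a sum of martingale differences, and (\ref{sums}) bounds it by $\sqrt{1.26}/15<0.075$. The total is less than $1/2$.
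\end{proof}

Applied to $A^\T$, Algorithm 1 acts on the rows of $A$ and plays the part of RK. Combining the two versions gives a weighted form of the RGS-RK scheme of \cite{Du}, with the two halves run one after the other.

\begin{algo}{{\bf Algorithm 2}. Weighted REGS}
\quad Initialize $u=0\in\RR^n$ and $v=0\in\RR^m$\\
\quad {\bf repeat} $s$ times: $u\leftarrow u+{\rm WRGS}(A,W,A^\T W(b-Au))$\\
\quad {\bf repeat} $s$ times: $v\leftarrow v+{\rm WRGS}(A^\T,V,A(u-VA^\T v))$\\
\quad Output $x=VA^\T v$\\
\end{algo}

\begin{theorem}\label{ext}
Assume {\rm(\ref{kap})} and $\beta\ge\|G\|$, and let $s=\lceil\log_2(3\kappa\chi_\F/\eps)\rceil$. For every $b$, the output of Algorithm {\rm2} satisfies $\EE\|x-Gb\|^2\le\eps^2\|Gb\|^2$. The number of row and column steps is
\[
2sK=O\big(\chi_\F^2\log(2\kappa\chi_\F)\log(2\kappa\chi_\F/\eps)\big).
\]
\end{theorem}
\begin{proof}
Put $\theta=2^{-s}\kappa\chi_\F\le\eps/3$. By Lemma \ref{fact}, Theorem \ref{rgs} applies in both loops. In the first loop the target of a sweep is the current error $Cb-A^\dag Au$, so at the end $\EE\|A^\dag Au-Cb\|^2\le4^{-s}\|Cb\|^2$. Multiplying by $RA$ and using Lemma \ref{fact} gives $\EE\|RAu-Gb\|^2\le\theta^2\|Gb\|^2$.

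Now condition on $u$ and let $v_\star=(AVA^\T)^\dag Au$. Then $VA^\T v_\star=RAu$, so $v_\star=(A^\dag)^\T V^{-1}RAu$ and $\|v_\star\|\le\beta\kappa\|RAu\|$. The second loop gives $\EE\|AA^\dag v-v_\star\|^2\le4^{-s}\|v_\star\|^2$. Multiplying by $VA^\T$ gives $\EE\|x-RAu\|^2\le\theta^2\|RAu\|^2$. The total root mean square error is thus at most $(\theta(1+\theta)+\theta)\|Gb\|\le\eps\|Gb\|$.
\end{proof}

\begin{remark}
The right-hand sides in Algorithm 2 need not be formed. A step uses one entry, which is an inner product with the chosen column or row, and $Au$ and $A^\T v$ can be accumulated during the sweeps. For diagonal weights the cost of a step is proportional to the number of nonzeros in that column or row. There are $O(m+n)$ further operations per sweep.
\end{remark}

\section{An accelerated sweep and its extension}
We begin with the minimum norm problem, that is, with $Rc$ for $c\in\ran(A)$. Set
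\[
L=\lceil\log_2\kappa\rceil,\qquad N=\lceil4\chi\rceil,\qquad \gamma=2N^2/\alpha^2\ge32\beta^2,
\]
and define the intermediate weights $\Theta_j=(I+2^{j-L}(V^{-1}-I))^{-1}$ for $0\le j\le L$. From (\ref{kap}) and $\Theta_j^{-1}+I=2\Theta_{j-1}^{-1}$ we get
\begin{equation}\label{theta}
0\prec\Theta_j\preceq I,\qquad\Theta_0\succeq\tfrac12I,\qquad\Theta_L=V,\qquad(I+\Theta_j)\Theta_{j-1}=2\Theta_j .
\end{equation}
Let $p$ be the Fej\'er polynomial of degree $N-1$, defined by $p(\alpha^2\sin^2\vartheta)=\sin^2(N\vartheta)/(N\sin\vartheta)^2$. It satisfies
\begin{equation}\label{fejer}
p(0)=1,\qquad 0\le p(\lambda)\le1,\qquad\gamma\lambda p(\lambda)\le2\qquad(0\le\lambda\le\alpha^2).
\end{equation}
With the polynomial $\bar p(\lambda)=(1-p(\lambda))/\lambda$, define the symmetric matrices
\[
T_0=\bar p(\Theta_0A^\T A)\Theta_0,\qquad T_j=p(\Theta_jA^\T A)\Theta_j\quad(1\le j\le L).
\]
They are only applied to vectors, for instance by Clenshaw's recurrence.

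\begin{algo}{{\bf Algorithm 3}. One accelerated sweep, $c\mapsto Sc$}
\quad Initialize $x^0=T_0A^\T c$\\
\quad {\bf for} $j=1,\ldots,L$ {\bf do}\\
\quad\qquad Set $x^j=x^{j-1}+T_j\big(x^{j-1}+\gamma A^\T(c-Ax^{j-1})\big)$\\
\quad Output $Sc=x^L$\\
\end{algo}

The output depends linearly on $A^\T c$. Thus $S$ is an $n\times m$ matrix that vanishes on $\nul(A^\T)$.

\begin{theorem}\label{sweep}
Let $\alpha\ge\|A\|$, $\beta\ge\|R\|$ and $c\in\ran(A)$. Then $Sc\in\ran(VA^\T)$ and
\[
\beta\|c-ASc\|\le\tfrac12\|Rc\| .
\]
\end{theorem}
\begin{proof}
We first show that $x^j\in\ran(\Theta_jA^\T)$. This is clear for $j=0$. For $j\ge1$, the condition $p(0)=1$ implies that $T_j-\Theta_j$ maps into $\ran(\Theta_jA^\T)$. Therefore
\[
x^j\in(I+\Theta_j)x^{j-1}+\ran(\Theta_jA^\T),
\]
and the last identity in (\ref{theta}) completes the induction. In particular $x^L\in\ran(VA^\T)$.

Next we show that
\[
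\psi(x)=\gamma\|c-Ax\|^2-\|x\|^2
\]
does not increase. Let $v=x^{j-1}+\gamma A^\T(c-Ax^{j-1})$ and $\Delta=T_jv$. Put $M=\Theta_j^{1/2}A^\T A\Theta_j^{1/2}$ and $w=\Theta_j^{1/2}v$. The spectrum of $M$ lies in $[0,\alpha^2]$, and $\Delta=\Theta_j^{1/2}p(M)w$. By (\ref{fejer}),
\begin{align*}
\psi(x^j)-\psi(x^{j-1})&=-2v^\T\Delta+\gamma\|A\Delta\|^2-\|\Delta\|^2\\
&=-w^\T p(M)\big(2I-\gamma Mp(M)\big)w-\|\Delta\|^2\le0 .
\end{align*}

To bound the initial value, let $Z=A\Theta_0^{1/2}$. Then $c-Ax^0=p(ZZ^\T)c=p(ZZ^\T)Z\Theta_0^{-1/2}Rc$. Since $\gamma\lambda p(\lambda)^2\le2$ and $\Theta_0^{-1}\preceq2I$, we get $\psi(x^0)\le4\|Rc\|^2$.

Finally let $r=c-Ax^L$. By Lemma \ref{fact}, $x^L=R(c-r)$. Hence
\[
32\beta^2\|r\|^2\le\psi(x^L)+\|x^L\|^2\le4\|Rc\|^2+(\|Rc\|+\beta\|r\|)^2 .
\]
If $\|Rc\|<2\beta\|r\|$, the right side would be less than $25\beta^2\|r\|^2$, which is impossible.
\end{proof}

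For the least squares half we use the transpose of the same sweep. Let $\widetilde T_j$ and $\widetilde S$ be the matrices $T_j$ and $S$ for the pair $(A^\T,W)$. Each step of Algorithm 3 for this pair multiplies the iterate by $I+\widetilde T_j(I-\gamma AA^\T)$ and adds $\gamma\widetilde T_jAc$. Transposing shows that $\widetilde S^\T z$ is obtained as follows. Start with $u=0$, and for $j=L,\ldots,1$ set
\begin{equation}\label{transp}
w=\widetilde T_jz,\qquad d=\gamma A^\T w,\qquad u\leftarrow u+d,\qquad z\leftarrow z+w-Ad .
\end{equation}
Then return $u+A^\T\widetilde T_0z$.

\begin{algo}{{\bf Algorithm 4}. Accelerated extended algorithm}
\quad Initialize $u=x=0\in\RR^n$\\
\quad {\bf repeat} $s$ times: $u\leftarrow u+\widetilde S^\T(b-Au)$, using (\ref{transp})\\
\quad {\bf repeat} $s$ times: $x\leftarrow x+SA(u-x)$, using Algorithm 3\\
\quad Output $x$\\
\end{algo}

\begin{theorem}\label{main}
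Assume {\rm(\ref{kap})}, $\alpha\ge\|A\|$ and $\beta\ge\|G\|$. For every $b$, the output of Algorithm {\rm4} satisfies, in exact arithmetic,
\[
\|x-Gb\|\le3\cdot2^{-s}\min\{\|G\|\|b\|,\ \chi\|Gb\|\}.
\]
The algorithm uses at most $4s\lceil4\chi\rceil(\lceil\log_2\kappa\rceil+1)$ products with $A$ or $A^\T$. It uses the same order of vector operations and of products and shifted solves with $W$ or $V$, and it stores $O(1)$ vectors.
\end{theorem}
\begin{proof}
After $s$ steps of $x\leftarrow x+S(c-Ax)$ from $x=0$ we have $x=S_sc$, where $S_s=\sum_{l<s}(I-SA)^lS$. Both $S_s$ and $R$ vanish on $\nul(A^\T)$, and $S_s=RAS_s$ by Theorem \ref{sweep} and Lemma \ref{fact}. For $c\in\ran(A)$, Theorem \ref{sweep} shows that each step halves both $\|r\|$ and $\|Rr\|$, where $r=c-Ax$. With $E_s=(I-AS_s)AA^\dag$, it follows that
\begin{equation}\label{both}
R-S_s=RE_s,\qquad\|E_s\|\le2^{-s},\qquad\|(R-S_s)c\|\le2^{-s}\|Rc\|\quad(c\in\RR^m).
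\end{equation}
The same statements hold for the pair $(A^\T,W)$, with $C^\T$, $\widetilde S_s$ and $\widetilde E_s$ in place of $R$, $S_s$ and $E_s$.

The first loop returns $u=\widetilde S_s^\T b$. Hence $Cb-u=\widetilde E_s^\T Cb$, so
\begin{equation}\label{lsq}
\|u-Cb\|\le2^{-s}\|Cb\| .
\end{equation}
By Lemma \ref{fact} this gives $\|RAu-Gb\|\le2^{-s}\chi\|Gb\|$. The last inequality in (\ref{both}) also gives
\[
\|RA(C-\widetilde S_s^\T)\|=\|(C^\T-\widetilde S_s)A^\T R^\T\|\le2^{-s}\|C^\T A^\T R^\T\|=2^{-s}\|G\| .
\]
Let $\nu$ be the minimum in the statement. We have shown that $\|RAu-Gb\|\le2^{-s}\nu$. Since $\|Gb\|\le\nu$, also $\|RAu\|\le2\nu$. The second loop returns $x=S_sAu$, and (\ref{both}) gives $\|x-RAu\|\le2\cdot2^{-s}\nu$. This proves the error bound.

There are $2s$ sweeps. Each level $j\ge1$ costs $2N$ products. Level $0$ and the residual of the outer iteration together cost at most $2N$.
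\end{proof}

\begin{remark}
With a single weight matrix, one loop suffices and the error is relative. If $V=I$ or $A$ has full column rank, then $G=C$ and (\ref{lsq}) applies. If $W=I$ or (\ref{lin}) is consistent, then $Gb=Rb$ and (\ref{both}) applies with $c=b$.
\end{remark}

\section{A lower bound}
Since $\|G\|$ stays bounded for diagonal weights as $\kappa\to\infty$, one might hope to remove the factor $\log\kappa$. We show that the full product $\chi\log\kappa$ is necessary, even with two distinct weights and low accuracy. A \emph{matrix-vector algorithm} knows $W$, $V$, $b$, $\alpha$ and $\beta$. It may be randomized and may compute arbitrarily, but it sees $A$ only through adaptively chosen products with $A$ and $A^\T$. The passage from polynomials to general algorithms follows Chewi et al.\ \cite{Chewi} and Derezi\'nski, Epperly and Meyer \cite{DEM}. We include the short asymptotic version that we need.

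\begin{theorem}\label{lower}
Let $\chi\ge4$ and $\kappa\ge3$, and let $q$ be an integer with $0\le q\le\frac13\chi\ln(\kappa/3)$. Let $W=\diag(I_n,\kappa^{-1}I_n)$, $V=I_n$ and $b=e_1$. There are random matrices $A\in\RR^{2n\times n}$ with $\|A\|\le\sqrt2$ and $\|G\|\le\chi/\sqrt2$ such that the output $x$ of any matrix-vector algorithm making $q$ products satisfies
\[
\|x-Gb\|>\tfrac16\|G\|\|b\|
\]
with probability tending to $1$ as $n\to\infty$, uniformly over the algorithms.
\end{theorem}
\begin{proof}
{\it The instance}. Let $\sigma=2/\chi\le\frac12$ and $\Sigma=\{\lambda:\sigma\le|\lambda|\le1\}\cup\{\pm\sigma/\kappa\}$. For a symmetric $M$ with spectrum in $\Sigma$, take
\[
A=\begin{bmatrix}M\\ \sigma I\end{bmatrix},\qquad\mbox{so that}\qquad
G=\Big(M^2+\frac{\sigma^2}\kappa I\Big)^{-1}\begin{bmatrix}M&\dfrac\sigma\kappa I\end{bmatrix}.
\]
Clearly $\|A\|\le\sqrt2$. The singular values of $G$ are $(\lambda^2+\sigma^2/\kappa^2)^{1/2}/(\lambda^2+\sigma^2/\kappa)$, where $\lambda$ runs over the eigenvalues of $M$. They are at most $1/\sigma$ for $|\lambda|\ge\sigma$ and at most $\sqrt2/\sigma$ for $|\lambda|=\sigma/\kappa$. Thus $\|G\|\le\sqrt2/\sigma=\chi/\sqrt2$. With $v_0=e_1\in\RR^n$,
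\[
\sigma Gb=f(M)v_0,\qquad f(\lambda)=\frac{\sigma\lambda}{\lambda^2+\sigma^2/\kappa}.
\]
The function $f$ is odd, $|f|\le1$ on $\Sigma$, and $f(\sigma/\kappa)=\kappa/(\kappa+1)\ge\frac34$.

{\it Polynomials}. Let $E$ be the error of the best uniform approximation of $f$ on $\Sigma$ by polynomials of degree at most $q$. Suppose that $E\le\frac14$. The odd part $\lambda P(\lambda^2)$ of a best approximation also has error at most $\frac14$. So $|P|\le5/(4\sigma)$ on $[\sigma^2,1]$, while $P(\sigma^2/\kappa^2)\ge\kappa/(2\sigma)$. Since $\deg P\le q/2$, the extremal growth property of Chebyshev polynomials gives
\[
\frac{2\kappa}5\le\Big(\frac{1+\sigma}{1-\sigma}\Big)^{q/2}\le e^{3\sigma q/2}=e^{3q/\chi}\le\frac\kappa3,
\]
a contradiction. Hence $E>\frac14$.

By the alternation theorem, the best error takes the values $\pm E$ with alternating signs at points $\lambda_0<\cdots<\lambda_{q+1}$ of $\Sigma$. Let $\pi$ be the probability measure on these points with $\pi_i$ proportional to $\prod_{l\ne i}|\lambda_i-\lambda_l|^{-1}$. The functional $\varphi\mapsto\sum_i(-1)^i\pi_i\varphi(\lambda_i)$ is a multiple of a divided difference of order $q+1$. It vanishes on polynomials of degree at most $q$ and has absolute value $E$ on $f$. Therefore
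\begin{equation}\label{l2}
\|f-\varphi\|_{L^2(\pi)}\ge E>\tfrac14\qquad\mbox{whenever }\deg\varphi\le q .
\end{equation}
Let $M$ have Haar distributed eigenvectors and eigenvalues $\lambda_i$ with multiplicities $n\pi_i+O(1)$.

{\it General algorithms}. We may fix the random seed of the algorithm. A product with $A$ or $A^\T$ can be simulated by one product with $M$. Regard the output as a query number $q+1$ that receives no answer. We give the algorithm extra information. Let $\mathcal L_0=\spn(v_0)$. At query $k$, choose by a fixed rule a unit vector $v_k\perp\mathcal L_{k-1}$ such that the query lies in $\mathcal K_k=\mathcal L_{k-1}+\spn(v_k)$. If $k\le q$, reveal $M$ on all of $\mathcal K_k$ and put $\mathcal L_k=\mathcal K_k+M\mathcal K_k$. All these spaces, and the output, lie in
\[
\mathcal X=\spn\{M^lv_i:\ 0\le l\le q,\ 0\le i\le q+1\},
\]
whose dimension is bounded independently of $n$.

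Given the first $k$ answers, the law of $M$ is invariant under conjugation by the orthogonal maps that fix $\mathcal L_k$ pointwise. This follows by induction. Before answer $k$ the law is invariant under the compact group that fixes $\mathcal K_k$. The answer $M|_{\mathcal K_k}$ is equivariant under this group. Conditioning on it leaves invariance under its stabilizer, which is the group that fixes $\mathcal L_k$.

Let $\varphi$ be any function on the points $\lambda_i$, and let $i<k$. By this invariance, $v_k^\T\varphi(M)v_i$ and $v_k^\T\varphi(M)v_k$ keep their conditional laws if $v_k$ is replaced by an independent uniform unit vector in $\mathcal L_{k-1}^\perp$. This space has bounded codimension. As $n\to\infty$, we therefore have
\[
v_k^\T\varphi(M)v_i\to0,\qquad v_k^\T\varphi(M)v_k\to\int\varphi\,d\pi
\]
in probability, at a rate independent of the algorithm. The second limit also holds for $k=0$.

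Thus the Gram matrix of the vectors $M^lv_i$ converges to a block diagonal matrix, which is positive definite because $\pi$ has $q+2$ atoms. Their inner products with $f(M)v_0$ converge too, and tend to zero unless $i=0$. Consequently the distance from $f(M)v_0$ to $\mathcal X$ converges in probability to $\min_{\deg\varphi\le q}\|f-\varphi\|_{L^2(\pi)}$. By (\ref{l2}), with probability tending to $1$,
\[
\|x-Gb\|>\frac1{4\sigma}\ge\frac{\|G\|}{4\sqrt2}>\frac16\|G\|\|b\| .\qedhere
\]
\end{proof}

For $\kappa\ge4$ this matches Theorem \ref{main} up to a constant. For $1\le\kappa<4$ the bound $\Omega(\chi)$ follows by the same argument without the points $\pm\sigma/\kappa$. Indeed, take $W=I$, $A=M$ and $f(\lambda)=\sigma/\lambda$. If an odd polynomial of degree $q\le\chi$ is within $\frac14$ of $f$ for $\sigma\le|\lambda|\le1$, the Chebyshev estimate above bounds it by an absolute constant on $[-1,1]$. It is at least $\frac34$ at $\sigma$, so Bernstein's inequality forces $q=\Omega(\chi)$.

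\section{Matrix splittings and convex objectives}
Alternating direction methods solve $(H_1+H_2)u=g$ by shifted solves with $H_1$ and $H_2$. Their classical $O(\log\kappa\log(1/\eps))$ bound rests on commutativity \cite{BirV}; Widlund \cite{Wid} treated certain noncommuting elliptic difference operators. Theorem \ref{main} gives a different iteration with the same operations, under a purely algebraic condition.

\begin{corollary}\label{adi}
Let $H=H_1+\cdots+H_d$, where the $H_i$ are symmetric and $\kappa^{-1}I\preceq H_i\preceq I$. Suppose that a number $\Gamma$ is known with
\begin{equation}\label{reg}
\sum_{i=1}^d\|H_iu\|^2\le\Gamma^2\|Hu\|^2\qquad\mbox{for all }u.
\end{equation}
Then $H^{-1}g$ can be computed with relative error $\eps$ using $O(\sqrt d\,\Gamma\log(2\kappa)\log(2/\eps))$ products and nonnegatively shifted solves with each $H_i$.
\end{corollary}
\begin{proof}
Take $A=[I\ \cdots\ I]^\T$, $W=\diag(H_1,\ldots,H_d)$ and $V=I$. Then $\|A\|=\sqrt d$ and $G=C=H^{-1}[H_1\ \cdots\ H_d]$, so (\ref{reg}) says that $\|G\|\le\Gamma$. For $b=(H_1^{-1}g,0,\ldots,0)$ we have $Cb=H^{-1}g$. Now apply (\ref{lsq}).
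\end{proof}

\begin{remark}
Commuting matrices satisfy (\ref{reg}) with $\Gamma=1$. For the directional parts of an elliptic difference operator, (\ref{reg}) is a discrete $H^2$ regularity estimate.
\end{remark}

The descent of $\psi$ uses only monotonicity of the gradient of the objective, so it survives when $x^\T V^{-1}x$ is replaced by a nonquadratic function. Let $f:\RR^n\to\RR\cup\{+\infty\}$ be proper, closed and $\mu$-strongly convex. For $c'\in A(\operatorname{dom}f)$, let $x(c')$ minimize $f$ subject to $Ax=c'$. For smooth $f$, the optimal gradient method for this problem uses a number of products with $A$ proportional to the square root of the condition number of $f$ \cite{Salim}. With access to $\prox_{f/t}(z)=\arg\min_x\{f(x)+\frac t2\|x-z\|^2\}$ for all $t>0$, we obtain a bound in which only $\|A\|$ times the sensitivity to $c'$ appears outside logarithms.

\begin{theorem}\label{convex}
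Suppose that $x_\star=x(c)$ has a multiplier $y_\star$ with $A^\T y_\star\in\partial f(x_\star)$, and that
\[
\|x(c')-x_\star\|\le\beta\|c'-c\|\qquad\mbox{for all }c'\in A(\operatorname{dom}f).
\]
Let $\mu$, $\beta$ and positive bounds $\alpha\ge\|A\|$, $Y\ge\|y_\star\|$, $D\ge\|x_\star\|$ be given, with $\chi=\alpha\beta\ge1$. Then a point $x$ with $\|x-x_\star\|\le\eps D$ can be computed with
\[
O\Big(\chi\log(2\chi)\,\log\Big(2+\frac{Y}{\mu\beta\eps D}\Big)\log\frac2\eps\Big)
\]
products with $A$ and $A^\T$ and proximal evaluations.
\end{theorem}
\begin{proof}
We describe a sweep that returns $x$ with $\|x-x_\star\|\le D/2$. The theorem follows by moving the origin to $x$, halving $D$ and repeating.

Let $\gamma=64\beta^2$, $t_0=\max\{\mu,Y/(4\beta D)\}$, $t_j=2^{-j}t_0$ and $L=\lceil\log_2(16t_0/\mu)\rceil$. Start with $y^{-1}=r^{-1}=0$. For $j=0,\ldots,L$ consider
\[
X(z)=\prox_{f/t_j}(A^\T y^{j-1}/t_j+A^\T z),\qquad\Phi(z)=z-\gamma(c-AX(z)).
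\]
A proximal map is the $1$-Lipschitz gradient of a convex function. So $\Phi$ is the $(1+64\chi^2)$-Lipschitz gradient of a $1$-strongly convex function. Let $z_*$ be its zero. Started at $z_0=\gamma r^{j-1}$, Nesterov's method \cite{Nes} finds in $O(\chi\log(2\chi))$ steps a point $z$ with
\begin{equation}\label{inner}
\|\Phi(z)\|\le\tfrac14\|z_0-z_*\| .
\end{equation}
Set $x^j=X(z)$, $y^j=y^{j-1}+t_jz$ and $r^j=c-Ax^j$. Then
\begin{equation}\label{sub}
A^\T y^j-t_jx^j\in\partial f(x^j).
\end{equation}

For $j=0$, monotonicity of $\partial f$ between $x^0$ and $x_\star$ gives
$(z-y_\star/t_0)^\T r^0\le(x^0)^\T(x_\star-x^0)\le D^2/4$.
Since $z=\gamma r^0+\Phi(z)$ and $\|y_\star\|/t_0\le\sqrt\gamma D/2$,
\[
\gamma\|r^0\|^2\le D^2/4+\big(\|\Phi(z)\|+\sqrt\gamma D/2\big)\|r^0\| .
\]
This holds for any $z$, and it gives $\sqrt\gamma\|r^0\|\le D$ whenever $\|\Phi(z)\|\le\sqrt\gamma D/4$. Applied to $z_*$, it shows that $\|z_*\|\le\sqrt\gamma D$. By (\ref{inner}) it then applies to the computed $z$, so $\psi(x^0)\le D^2$.

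For $j\ge1$ let $\Delta=x^j-x^{j-1}$. By (\ref{sub}) and $t_{j-1}=2t_j$, monotonicity gives $(A^\T z+x^{j-1}-\Delta)^\T\Delta\ge0$. Hence
\begin{align*}
\psi(x^j)-\psi(x^{j-1})&=-2\gamma(r^j)^\T A\Delta-\gamma\|A\Delta\|^2-2(x^{j-1})^\T\Delta-\|\Delta\|^2\\
&\le2\Phi(z)^\T A\Delta-\gamma\|A\Delta\|^2 .
\end{align*}
Now $\gamma A\Delta=z_0-z+\Phi(z)$ and $\|z-z_*\|\le\|\Phi(z)\|$. By (\ref{inner}),
\[
\gamma\|A\Delta\|\ge\|z_0-z_*\|-2\|\Phi(z)\|\ge2\|\Phi(z)\| .
\]
Thus $\psi$ does not increase, and $x=x^L$ satisfies $\beta\|r^L\|\le(D+\|x\|)/8$.

By (\ref{sub}), $x$ minimizes $w\mapsto f(w)+t_Lx^\T w$ subject to $Aw=Ax$. Strong convexity therefore gives $\|x-x(Ax)\|\le t_L\|x\|/\mu\le\|x\|/16$. So $\|x-x_\star\|\le(D+\|x\|)/8+\|x\|/16$. Together with $\|x\|\le D+\|x-x_\star\|$, this yields $\|x-x_\star\|\le5D/13<D/2$.
\end{proof}

\section{Conclusion}
Given bounds for $\|A\|$ and $\|G\|$, the weighted Moore-Penrose solution of any linear system can be computed at a rate set by these two norms, with a loss that is logarithmic in the spread of the weights. At fixed accuracy and in large dimension, the resulting number of matrix-vector products is optimal up to a constant. Two questions remain open. We do not know whether the product $\log\kappa\cdot\log(1/\eps)$ can be replaced by a sum. Also, our analysis is for exact arithmetic, and we report no experiments. The vector $z$ in (\ref{transp}) can grow in proportion to $\kappa$, so the precision that the algorithms require needs a separate study.

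\begin{thebibliography}{99}\small
\bibitem{BG} A. Ben-Israel and T. N. E. Greville, {\it Generalized Inverses: Theory and Applications}, 2nd ed., Springer, 2003.
\bibitem{BirV} G. Birkhoff and R. S. Varga, {\it Implicit alternating direction methods}, Trans. Amer. Math. Soc., 92 (1959).
\bibitem{BV} E. Y. Bobrovnikova and S. A. Vavasis, {\it Accurate solution of weighted least squares by iterative methods}, SIAM J. Matrix Anal. Appl., 22 (2001).
\bibitem{BD} F. A. Bornemann and P. Deuflhard, {\it The cascadic multigrid method for elliptic problems}, Numer. Math., 75 (1996).
\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, {\it Query lower bounds for log-concave sampling}, J. ACM, 71 (2024).
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, {\it The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.
\bibitem{Du} K. Du, {\it Refined upper bounds for the convergence of the randomized extended Kaczmarz and Gauss-Seidel algorithms}, arXiv:1801.03250, 2018.
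\bibitem{HV} P. D. Hough and S. A. Vavasis, {\it Complete orthogonal decomposition for weighted least squares}, SIAM J. Matrix Anal. Appl., 18 (1997).
\bibitem{JLM} A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, {\it Structured semidefinite programming for recovering structured preconditioners}, arXiv:2310.18265, 2023.
\bibitem{LL} D. Leventhal and A. S. Lewis, {\it Randomized methods for linear constraints: convergence rates and conditioning}, Math. Oper. Res., 35 (2010).
\bibitem{MNR} A. Ma, D. Needell, and A. Ramdas, {\it Convergence properties of the randomized extended Gauss-Seidel and Kaczmarz methods}, SIAM J. Matrix Anal. Appl., 36 (2015).
\bibitem{Nes} Yu. Nesterov, {\it Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{PS} C. C. Paige and M. A. Saunders, {\it LSQR: an algorithm for sparse linear equations and sparse least squares}, ACM Trans. Math. Software, 8 (1982).
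\bibitem{Salim} A. Salim, L. Condat, D. Kovalev, and P. Richt\'arik, {\it An optimal algorithm for strongly convex minimization under affine constraints}, Proc. AISTATS, 2022.
\bibitem{Stewart} G. W. Stewart, {\it On scaled projections and pseudoinverses}, Linear Algebra Appl., 112 (1989).
\bibitem{SV} T. Strohmer and R. Vershynin, {\it A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl., 15 (2009).
\bibitem{Todd} M. J. Todd, {\it A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm}, Oper. Res., 38 (1990).
\bibitem{Vav} S. A. Vavasis, {\it Stable numerical algorithms for equilibrium systems}, SIAM J. Matrix Anal. Appl., 15 (1994).
\bibitem{Wid} O. B. Widlund, {\it On the rate of convergence of an alternating direction implicit method in a noncommutative case}, Math. Comp., 20 (1966).
\bibitem{ZF} A. Zouzias and N. M. Freris, {\it Randomized extended Kaczmarz for solving least squares}, SIAM J. Matrix Anal. Appl., 34 (2013).
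\end{thebibliography}

\end{document}
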